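# Optimal Top-$k$ Identification in Rank-One Models by Screening the Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-hash comparisons between sequencing reads can be modelled by a binary matrix of mean $\mathbf u\mathbf v^T$, whose rows are items and whose columns are workers of unknown reliability. Kamath, Baharav and Shomorony showed how to find the $k$ largest entries of $\mathbf u$ with $\tilde O(H_2+\Delta_{k+1}^{-4})$ queries when all reliabilities are bounded away from zero. We determine the complexity of this problem for every distribution of reliabilities. It is governed by one explicit concave function of that distribution. For a fixed budget, we give an algorithm that does not know the distribution and whose error exponent is minimax optimal up to a constant factor. For a fixed, small error probability, the optimal budget on every instance is proportional to an Orlicz norm of the inverse squared gaps. The constants depend only on the range of the item values. The algorithms screen the workers before using them. This can save a factor of the order of the number of items over every algorithm that does not screen, whatever estimator it uses.

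## 1 Introduction

Long-read assemblers use hashing to decide which pairs of reads deserve an exact alignment. In the model of Baharav et al. [1], read $i$ has overlap $p_i$ with a reference read, and hash function $j$ produces a spurious collision with probability $q_j$. The indicator $X_{ij}$ that no collision occurs then has law $\mathrm{Ber}(u_iv_j)$, where $u_i=1-p_i$ and $v_j=1-q_j$. In the language of crowdsourcing, $u_i$ is the value of an item and $v_j$ is the reliability of a worker.

Kamath, Baharav and Shomorony [2] asked how many entries of $X$ must be read to find the top $k$ of $n$ items. Label the items so that $u_1\ge\dots\ge u_n$. Put $\Delta_i=u_k-u_i$ for $i>k$, and $H_2=\max_{i>k} i/\Delta_i^2$. They assume that $u_i,v_j\in[c,C]\subset(0,1)$ and that the norm of each batch of reliabilities is known. For a budget $n\log n\le T\le n^2$ with $2k<\sqrt T$, their Theorem 2 bounds the error probability of a spectral halving algorithm by

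$$
18kn\log n\,\exp\Big(-\frac{C_1T}{64H_2\log n}\Big)+12n^2\exp\Big(-\frac{C_1}{16}\Delta_{k+1}^2\sqrt T\Big), \tag{1}
$$

where $C_1\le c^{10}/576$. No lower bound is given.

That algorithm adapts to the items but not to the workers. Each round recruits new workers and queries all of them on all remaining items, so a useless hash function costs as much as a good one. Finding one good worker does not solve this problem, because a worker can answer each item only once. We need many good workers, and we must pay to discover them.

**Main contributions:** Let the reliabilities be drawn from an arbitrary unknown law $\pi$ on $[0,1]$ with mean $\bar v>0$. We define the *yield* of this crowd as

$$
\phi(x)=\min_{\bar v\le\rho\le1}\Big\{\rho x+\mathbb E_{v\sim\pi}\big[v(v-\rho)_+\big]\Big\},\qquad x\ge0. \tag{2}
$$

With $\ell=\lceil\log_2(n/k)\rceil$, let

$$
H_2^\pi=\max_{i>k}\frac1{\Delta_i^2\,\phi\big(1/(i\ell)\big)} . \tag{3}
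$$

- Theorem 2 replaces (1) by $9n\ell\exp(-\Omega(cT/H_2^\pi))$. It needs no condition on $T$, no norm information and no lower bound on the reliabilities. Under the assumptions of [2], the guarantee for the same algorithm is smaller than the first term of (1) alone.
- Theorem 3 gives a fixed-confidence algorithm. Its budget is governed by the Orlicz norm of the inverse squared gaps generated by $\phi^{-1}$.
- Theorem 4 gives matching lower bounds for every $\pi$, even for algorithms that know $\pi$. It also shows that these rates are out of reach in general for the sampling scheme of [2].

**Related work:** An appendix of [2] observes that row averages preserve the order of the items, and suggests combining them with Sequential Halving [3]. This already removes the second term of (1) and leads to a budget of order $H_2/\bar v$ up to logarithms. We take that as the baseline to beat. It can exceed our bound by a factor of order $n$. Sharper entrywise results for singular vectors, such as [4, 5], cannot close this gap, because Theorem 4(c) applies to every estimator.

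The closest work that adapts to columns allows an entry to be sampled repeatedly. Rank-one bandits [6, 7] minimise regret in that setting. Saad, Verzelen and Carpentier [8] compare rows by running median elimination on the columns, and are optimal up to polylogarithmic factors. Graf, Thuot and Verzelen [9] cluster rows by trading the cost of finding a good column against the cost of using it. Their bounds match up to polylogarithmic factors for two-valued gap vectors. Formula (2) expresses a related trade-off when each entry is available once. The search for a single good worker is the most biased coin problem [10].

Our screening routine is a variant of median elimination [11]. Zhao et al. [12] showed that halving can succeed for many target ranks at once, and we need a guarantee of that kind for total reliability. On the items we use halving [3] and accept-reject elimination [13], together with a version of the row splitting in [2]. The changes of measure follow [14, 15]. The new ingredients are the function $\phi$ and the two results that characterise it, Theorem 1 and Lemma 2.

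**Outline of manuscript:** Section 2 fixes the model. Section 3 screens the workers and derives confidence intervals, which Section 4 turns into top-$k$ algorithms. Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 2 Rank-One Models with an Arbitrary Crowd

There are $n\ge3$ items with values $u_i\in[c,C]$, where $0<c<C<1$, and $1\le k<n$. There is an unlimited supply of workers, with independent reliabilities $v_j\sim\pi$. Given the reliabilities, the entries $X_{ij}\sim\mathrm{Ber}(u_iv_j)$ are independent. A query reveals one entry at unit cost, and entries cannot be resampled. Theorem 2 also covers the deterministic reliabilities of [2].

An *instance* is a vector $\mathbf u$ whose top-$k$ set is unique. In the analysis we label it so that $u_1\ge\dots\ge u_k>u_{k+1}\ge\dots\ge u_n$. We set $\Delta_i=u_i-u_{k+1}$ for $i\le k$, and $H_1=\sum_{i=1}^n\Delta_i^{-2}$. Logarithms are natural unless a base is shown.

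The yield $\phi$ is a minimum of affine functions with slopes in $[\bar v,1]$. It is therefore concave, continuous and strictly increasing, and

$$
\bar vx\le\phi(x)\le x,\qquad \phi(ax)\le a\phi(x)\quad\text{for }a\ge1. \tag{4}
$$

Define $H_1^\pi$ as the unique $H>0$ such that

$$
\sum_{i=1}^n\phi^{-1}\Big(\frac1{H\Delta_i^2}\Big)=1. \tag{5}
$$

This is the Orlicz (Luxemburg) norm of $(\Delta_i^{-2})_{i\le n}$ for the convex function $\phi^{-1}$. By (4),

$$
H_1\le H_1^\pi\le H_1/\bar v,\qquad \ell H_2\le H_2^\pi\le \ell H_2/\bar v .
$$

**Identical workers:** If $\pi$ is a point mass, then $\phi(x)=\bar vx$ and both upper bounds are equalities.

**Rare good workers:** If $\pi=\mathrm{Ber}(\varepsilon)$, then $\phi(x)=\min\{x,\ \varepsilon x+\varepsilon(1-\varepsilon)\}$. For $x\le1$ this lies between $\min(x,\varepsilon)$ and $\min(x,2\varepsilon)$. Hence

$$
H_1^\pi\asymp H_1+\frac1{\varepsilon\Delta_{k+1}^2},\qquad H_2^\pi\asymp \ell H_2+\frac1{\varepsilon\Delta_{k+1}^2}. \tag{6}
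$$

The factor $1/\bar v=1/\varepsilon$ is paid once, rather than once per item.

**Largest and smallest values:** In sequence alignment, the largest overlaps correspond to the smallest $u_i$. Reversing the comparisons between items in Section 4 handles this case with the same proofs. Our upper bounds also allow $C=1$.

## 3 Screened Estimators

Let $Q$ be a set of at least $n/5$ items. We use the rows in $Q$ to sort the workers and keep the other rows for estimation. The values of the items in $Q$ need not be known.

**Algorithm 1: Screening** (input: $Q$ and a pool size $M$)

1. Recruit $M$ workers and query each on the first item of $Q$. Let $A_0$ be the set of those who answer $1$, and let $m=|A_0|$. If $m=0$, go to step 3.
2. Put $b=\lceil M/m\rceil$ and $m_h=\lfloor m/4^h\rfloor$. For $h=1,2,\dots$, as long as $m_h\ge1$ and $Q$ has at least $2^hb$ unused items:
   - query every worker in $A_{h-1}$ on the next $2^hb$ items of $Q$, called block $h$;
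   - let $A_h$ be the $m_h$ of these workers with the most ones in this block.
3. Order $A_0$ so that every $A_h$ is an initial segment. Return an infinite list with these workers, in this order, in its first $m$ even positions. Fill all other positions with new workers.

The number of queries is at most $M+\sum_{h\ge1}m4^{1-h}\cdot2^h\cdot 2M/m=9M$.

Let $R(t)$ be the total reliability of the first $2t$ workers on the list. For $i\notin Q$, let $Y_i(t)$ be the number of ones that these workers have in row $i$, whether or not those entries are queried.

**Theorem 1.** *Let $\alpha=c/320000$. For every $\pi$ and every integer $t\ge40M/n$,*

$$
\mathbb P\big(R(t)<\alpha M\phi(t/M)\big)\le5\exp\big(-\alpha M\phi(t/M)\big). \tag{7}
$$

*Moreover, conditionally on the reliabilities and the screening answers, for every $i\notin Q$ and $z>0$,*

$$
\mathbb P\Big(\big|\sqrt{Y_i(t)}-\sqrt{u_iR(t)}\big|\ge z\Big)\le2e^{-z^2}. \tag{8}
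$$

Algorithm 1 depends on neither $\pi$ nor $t$. One list can therefore serve every round of an elimination algorithm, and the screening is paid for once. The unknown scale $R(t)$ is common to all items, so it does not affect comparisons.

The only concentration result we need is the following standard form of the Chernoff bound, proved in Appendix A.

**Lemma 1.** *Let $Z$ be a sum of independent $[0,1]$-valued variables, with $\mathbb EZ=\mu$. For $z>0$, each of the events $\sqrt Z\ge\sqrt\mu+z$ and $\sqrt Z\le\sqrt\mu-z$ has probability at most $e^{-z^2}$. In particular, for $a>0$,*

$$
\mu\ge a\ \Rightarrow\ \mathbb P(Z\le a/4)\le e^{-a/4},\qquad \mu\le a\ \Rightarrow\ \mathbb P(Z\ge4a)\le e^{-a}.
$$

Screening never reads a row $i\notin Q$, so (8) follows at once. We prove (7) in Appendix B, by the following idea. A worker of reliability $v$ passes step 1 with probability of order $v$. The survivors above a level $\rho$ therefore carry total reliability of order $M\,\mathbb E[v^2\mathbf 1\{v>\rho\}]$. In step 2, either most of this reliability reaches the top of the list, or it is displaced by about $t$ workers whose reliability is at least of order $\rho$.

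## 4 Leveraging Screened Workers for Adaptivity

Split the items into three groups $Q_1,Q_2,Q_3$ of sizes as equal as possible. Each has at least $\lfloor n/3\rfloor\ge n/5$ items. *Building the lists* means running Algorithm 1 on each group with disjoint sets of workers. This costs at most $27M$. We write $R^g(t)$ and $Y_i^g(t)$ for the quantities of list $g$.

*Measuring item $i$ to depth $t$* means querying it on the first $2t$ workers of the two lists $g$ with $i\notin Q_g$. Earlier answers are reused, so the cumulative cost is $4t$. Two items are always compared on their *common list*, which is the first $g$ such that $Q_g$ contains neither of them.

### 4.1 Identifying the top $k$ with a fixed budget

Put $s_r=\max\{k,\lceil n/2^r\rceil\}$, so that $s_0=n$ and $s_\ell=k$.

**Algorithm 2: Screened Halving** (input: $T$, $k$)

1. Put $M=\lfloor T/700\rfloor$. If $M<n$, return any $k$ items. Otherwise build the lists and set $S_0=\{1,\dots,n\}$.
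2. For $r=1,\dots,\ell$:
   - measure the items of $S_{r-1}$ to depth $t_r=\big\lceil 40M/n+4M/(s_{r-1}\ell)\big\rceil$;
   - say that $i$ *beats* $i'$ if $Y_i^g(t_r)>Y_{i'}^g(t_r)$ on their common list $g$;
   - let $S_r$ be the $s_r$ items of $S_{r-1}$ that beat the most items of $S_{r-1}$.
3. Return $S_\ell$.

**Theorem 2.** *Algorithm 2 makes at most $T$ queries. For every $\pi$, every instance and every $T$, its error probability is at most*

$$
9n\ell\,\exp\Big(-\frac{\alpha T}{16000\,H_2^\pi}\Big). \tag{9}
$$

*Thus a budget $T=O\big(c^{-1}H_2^\pi\log(n/\delta)\big)$ suffices for error probability $\delta$. If the reliabilities are instead arbitrary fixed numbers in $[c,1]$, the error probability is at most*

$$
4n\ell\,\exp\Big(-\frac{cT}{16000\,\ell H_2}\Big). \tag{10}
$$

The proof is in Appendix C. To compare with (1), note that the constants listed in [2] give $C_1\le(c/276)^2$, and that $\ell\le2.4\log n$. So (10) is always smaller than the first term of (1), and the second term has no counterpart. The bound (9) also captures the benefit of an uneven crowd. For $\pi=\mathrm{Ber}(1/n)$ and equal gaps, $H_2^\pi$ is $n$ times smaller than the row-average complexity $\ell H_2/\bar v$.

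### 4.2 Identifying the top $k$ with a fixed confidence

Call an algorithm *$\delta$-correct* if, on every instance, it stops and returns the top $k$ items with probability at least $1-\delta$.

**Algorithm 3: Screened Accepts and Rejects** (input: $\delta\le1/4$, $k$)

Run epochs $\nu=1,2,\dots$ as follows, each with new workers.

1. Put $M=2^\nu n$ and $L_\nu=\log(8n^2\nu^2/\delta)$. Build the lists. Set $S=\{1,\dots,n\}$ and $\mathcal A=\emptyset$.
2. For the depths $t=40\cdot2^{\nu+r}$, with $r=0,\dots,\lceil\log_2n\rceil$:
   - measure $S$ to depth $t$, unless this would take the measurement cost of the epoch above $168M$, in which case end the epoch;
   - say that $i$ *dominates* $i'$ if $\sqrt{Y_i^g(t)}-\sqrt{Y_{i'}^g(t)}\ge2\sqrt{L_\nu}$ on their common list $g$;
   - with $k'=k-|\mathcal A|$, accept each item of $S$ that dominates at least $|S|-k'$ items of $S$, and reject each other item of $S$ that is dominated by at least $k'$ items of $S$;
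   - add the accepted items to $\mathcal A$, remove the accepted and rejected items from $S$, and return $\mathcal A$ if $S$ is now empty.

**Theorem 3.** *For every $\pi$, Algorithm 3 is $\delta$-correct. On every instance its expected number of queries is*

$$
O\Big(\frac{H_1^\pi}{c}\,\log\frac{n\log(H_1^\pi/c)}{\delta}\Big),
$$

*with a universal implied constant.*

The proof is in Appendix D.

## 5 Lower Bounds

Call an algorithm *unscreened* if it commits to all its queries to a worker before seeing any answer from that worker. The algorithms of [2] and their row-average variants are unscreened. Put $\kappa=c(1-C)$. Let

$$
H_0=\frac1{(C-c)^2\,\phi(1/(n\ell))},
$$

which is the smallest value of $H_2^\pi$ over all instances.

**Theorem 4.** *Fix any $\pi$. The following hold even for algorithms that know $\pi$.*

*(a) Let $\delta<1/4$. On every instance, every $\delta$-correct algorithm makes at least $\kappa H_1^\pi\log\frac1{4\delta}$ queries in expectation.*

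*(b) Let $n\ge2k$ and $H\ge4H_0$. For every algorithm with budget $T$, there is an instance with $H_2^\pi\le H$ on which its error probability is at least $\frac14\exp\big(-16T/(\kappa H)\big)$.*

*(c) For unscreened algorithms, (a) and (b) hold with $\phi(x)$ replaced throughout by $\bar vx$. The complexities then become $H_1/\bar v$ and $\ell H_2/\bar v$.*

By (b), the exponent in (9) is minimax optimal for each crowd, with no logarithmic gap. By (a), Theorem 3 is optimal on each instance once $\delta\le1/(8n\log(H_1^\pi/c))$. In both cases the two bounds differ by a factor $O(1/(c^2(1-C)))$, whatever $\pi$, $n$, $k$ and the gaps are.

For a separation, take $\pi=\mathrm{Ber}(1/n)$, all gaps equal to $\Delta$, and small $\delta$. By (c), every unscreened algorithm needs order $n^2\Delta^{-2}\log(1/\delta)$ queries. By (6), Algorithm 3 uses order $n\Delta^{-2}\log(1/\delta)$.

The main step is the following converse to Theorem 1. Appendix E derives Theorem 4 from it.

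**Lemma 2.** *Fix an instance and an algorithm that makes at most $T$ queries on it in expectation. Let $\tau_i$ be the expected number of queries in row $i$. Let $R_i$ be the expected total reliability of the workers queried in that row. Then*

$$
R_i\le T\phi(\tau_i/T).
$$

*Proof.* Call a worker *silent* as long as it has not answered $1$. This includes workers that have not been queried. Condition on the history, including the random bits of the algorithm. The reliability of a silent worker then has density proportional to $\prod_{i'}(1-u_{i'}v)$ with respect to $\pi$, where the product runs over the items it has answered. This density is nonincreasing in $v$. By Chebyshev's association inequality, every bounded nondecreasing $f$ satisfies

$$
\mathbb E[f(v_j)\mid\text{history}]\le\mathbb E_\pi f(v)\qquad\text{whenever $j$ is silent.} \tag{11}
$$

Fix $\rho\in[\bar v,1]$. By (11), a query in row $i$ to a silent worker contributes at most $\bar v\le\rho$ to $R_i$ in conditional expectation. A query to any other worker $j$ contributes at most $\rho+(v_j-\rho)_+$. Each worker is queried at most once in row $i$, so

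$$
R_i\le\rho\tau_i+\mathbb E\sum_{j\text{ ever answers }1}(v_j-\rho)_+ .
$$

Charge each term of this sum to the query at which its worker first answers $1$. Only queries to silent workers are charged. For such a query $(i',j)$, the conditional expected charge is $u_{i'}\mathbb E[v_j(v_j-\rho)_+\mid\text{history}]$. By (11), this is at most $\mathbb E_\pi[v(v-\rho)_+]$. Hence $R_i\le\rho\tau_i+T\,\mathbb E_\pi[v(v-\rho)_+]$. Minimising over $\rho$ completes the proof. ∎

## 6 Discussion

In the Bernoulli rank-one model, the crowd affects the cost of top-$k$ identification only through its yield $\phi$, up to constant factors. Algorithms that know nothing about the crowd attain this cost.

Our constants are large and depend on the range $[c,C]$ of the item values, and we have not run experiments. We do not treat the thresholding problem of [2], or its two-sided error model, in which reliabilities can be negative. At moderate confidence, Theorems 3 and 4(a) differ by a logarithmic factor. For ordinary Gaussian best-arm identification, that regime is described by gap entropy [16], and it would be interesting to find the analogue here.

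# Appendices

## A Proof of Lemma 1

The case $\mu=0$ is trivial. By convexity, $\mathbb Ee^{\theta Z}\le\exp(\mu(e^\theta-1))$ for all real $\theta$. Given $y>0$, choose $e^\theta=\sqrt{y/\mu}$, and note that $-\theta\le e^{-\theta}-1$. Markov's inequality bounds $\mathbb P(Z\ge y)$ when $y>\mu$, and $\mathbb P(Z\le y)$ when $y<\mu$, by

$$
\exp\big(\mu(e^\theta-1)+y(e^{-\theta}-1)\big)=\exp\big(-(\sqrt y-\sqrt\mu)^2\big).
$$

The case $y=0$ follows by taking a limit. The last two claims use $z=\sqrt a/2$ and $z=\sqrt a$. ∎

## B Proof of Theorem 1

It remains to prove (7). Put

$$
K=40000,\qquad V=M\phi(t/M),\qquad\rho=\frac V{2t}.
$$

Then $\alpha=c/(8K)$. By (4), $V\le t$, so $\rho\le1/2$. The claim is trivial unless $\alpha V>1$, so we may assume that $t\ge V>128$.

Suppose first that $\rho\le K\bar v/c$. The first $t$ odd positions hold new workers, whose expected total reliability is $t\bar v\ge cV/(2K)=4\alpha V$. Lemma 1 then gives (7). From now on, assume that $\rho>K\bar v/c$.

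**Step 1: the first question.** Since $\rho\in[\bar v,1]$, definition (2) gives $V\le\rho t+M\,\mathbb E[v(v-\rho)_+]$. As $\rho t=V/2$, we obtain

$$
M\bar v\ \ge\ M\,\mathbb E\big[v^2\mathbf 1\{v>\rho\}\big]\ \ge\ V/2 .
$$

We have $\mathbb Em\le M\bar v$. The sum $\sum_{j\in A_0}v_j\mathbf 1\{v_j>\rho\}$ is a sum of $M$ independent $[0,1]$-valued variables, and its mean is at least $cV/2$. By Lemma 1,

$$
m\le4M\bar v\qquad\text{and}\qquad\sum_{j\in A_0}v_j\mathbf 1\{v_j>\rho\}\ge cV/8, \tag{12}
$$

except with probability at most $e^{-V/2}+e^{-cV/8}\le2e^{-\alpha V}$.

For the rest of the proof, condition on the reliabilities and the first answers, and assume (12). If $m\le t$, then all of $A_0$ lies in the first $2t$ positions, and $R(t)\ge cV/8\ge\alpha V$. So assume that $m>t$.

**Step 2: there are enough screening items.** Let $d\ge1$ be the least integer with $m4^{-d}\le t$. Then $m4^{-d}>t/4>1$, and so

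$$
m_h\ge\tfrac12m4^{-h}\ge4^{d-h}\,t/8\qquad(1\le h\le d). \tag{13}
$$

The first question and the first $d$ blocks use at most

$$
2^{d+1}b\le\frac{4\cdot2^dM}{m}\le\frac{2\cdot4^dM}{m}<\frac{8M}t\le\frac n5
$$

items. Hence rounds $1,\dots,d$ are all carried out. Since $|A_d|\le t$, we have $R(t)\ge\sum_{j\in A_d}v_j$.

**Step 3: few scores are inaccurate.** Under our conditioning the blocks are fixed. Let $U_h$ be the sum of $u_i$ over block $h$. By (12) and the assumption on $\rho$,

$$
U_h\ge\frac{c\,2^hM}m\ge\frac{c\,2^h}{4\bar v}\ge\frac{K2^h}{4\rho}.
$$

For every $j\in A_0$, let $Z_{jh}$ be its number of ones in block $h$, whether queried or not. Its mean is $U_hv_j$. Define the score $z_{jh}=\sqrt{Z_{jh}/U_h}$, and put

$$
\eta_h=\tfrac1{40}\sqrt{h2^{-h}},\qquad B_h=\big\{j\in A_0:\ |z_{jh}-\sqrt{v_j}|\ge\eta_h\sqrt\rho\big\}.
$$

With $w=2^{-1/2}$, the Cauchy–Schwarz inequality gives $\sum_{h\ge1}\sqrt h\,w^h\le w(1-w)^{-3/2}<5$. Thus $\sum_h\eta_h\le1/8$. By Lemma 1,

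$$
\mathbb P(j\in B_h)\le2\exp(-\eta_h^2\rho U_h)\le2e^{-6h}\le4^{-h}/32 .
$$

The score vectors of different workers are independent. By (13), $\mathbb E|B_h|\le m_h/16$. Lemma 1 therefore shows that

$$
|B_h|\le m_h/4\qquad\text{for all }1\le h\le d, \tag{14}
$$

except with probability at most $\sum_{a\ge0}\exp(-4^at/128)\le2e^{-t/128}\le2e^{-\alpha V}$.

Let $G$ be the set of $j\in A_0$ with $v_j>\rho$ that lie in none of $B_1,\dots,B_d$. Each $j\in A_0$ with $v_j>\rho$ belongs to $G$ independently, with probability at least $1/2$. By (12) and Lemma 1,

$$
\sum_{j\in G}v_j\ge cV/64, \tag{15}
$$

except with probability at most $e^{-cV/64}\le e^{-\alpha V}$.

**Step 4: the cutoffs barely decrease.** Assume (14) and (15), and let $\theta_h=\min_{j\in A_h}z_{jh}$. For $h<d$, at least $m_h/2\ge m_{h+1}$ members of $A_h$ lie outside $B_h\cup B_{h+1}$. Each of them has $z_{j,h+1}\ge\theta_h-(\eta_h+\eta_{h+1})\sqrt\rho$. The same lower bound therefore holds for $\theta_{h+1}$. Summing these losses gives

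$$
\theta_d\ge\theta_h-\sqrt\rho/4\qquad(1\le h\le d).
$$

Suppose that $\theta_h\ge\frac78\sqrt\rho$ for some $h\le d$. Then $\theta_d\ge\frac58\sqrt\rho$, so every $j\in A_d\setminus B_d$ has $v_j\ge\rho/4$. By (13) and (14),

$$
R(t)\ge\frac34\cdot\frac t8\cdot\frac\rho4=\frac{3V}{256}\ge\alpha V .
$$

Otherwise, every $j\in G$ satisfies $z_{jh}>\frac78\sqrt\rho>\theta_h$ for all $h\le d$. By induction on $h$, we get $G\subseteq A_d$. Then (15) gives $R(t)\ge cV/64\ge\alpha V$.

The failure probabilities of (12), (14) and (15) sum to at most $5e^{-\alpha V}$. ∎

## C Proof of Theorem 2

If $M<n$, then $T<700n$. Since $H_2^\pi\ge\ell H_2\ge n$, both (9) and (10) exceed $1$. So assume that $M\ge n\ge3$, which implies $M\ge T/1000$.

**Budget.** For $r<\ell$ we have $n/2^r>k\ge1$, so $s_r\le2n/2^r$. Hence $\sum_{r<\ell}s_r\le4n$. The total cost is at most

$$
27M+4\sum_{r=1}^\ell s_{r-1}t_r\le27M+4(160M+4M+4n)\le699M\le T .
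$$

**A good event for round $r$.** Put $j_r=\max\{k,\lfloor s_r/2\rfloor\}$ and $i_r=j_r+1$. Then $k<i_r\le n$ and $i_r>s_r/2\ge s_{r-1}/4$. It follows that $t_r/M\ge1/(i_r\ell)$. By (3),

$$
V_r:=M\phi(t_r/M)\ge\frac M{H_2^\pi\Delta_{i_r}^2}.
$$

Let $\mathcal E_r$ be the event that, for all three lists $g$ and all $i\notin Q_g$,

$$
R^g(t_r)\ge\alpha V_r,\qquad\Big|\sqrt{Y_i^g(t_r)}-\sqrt{u_iR^g(t_r)}\Big|<\tfrac14\Delta_{i_r}\sqrt{R^g(t_r)} .
$$

This event covers all items, so its definition does not depend on earlier eliminations. There are $2n$ pairs $(i,g)$. By Theorem 1,

$$
\mathbb P(\mathcal E_r^c)\le15e^{-\alpha V_r}+4n\exp\big(-\alpha V_r\Delta_{i_r}^2/16\big)\le9n\exp\Big(-\frac{\alpha M}{16H_2^\pi}\Big). \tag{16}
$$

**The top items survive on $\mathcal E_r$.** Suppose that $\{1,\dots,k\}\subseteq S_{r-1}$. If $i\le k$ and $i'\ge i_r$, then $\sqrt{u_i}-\sqrt{u_{i'}}\ge\Delta_{i_r}/2$, so $i$ beats $i'$. Define the *defect* of an item as the number of other items of $S_{r-1}$ that it does not beat. The algorithm keeps the $s_r$ items of smallest defect, and every top item has defect at most $j_r-1$.

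If $j_r=k$, every non-top item is beaten by all the top items and so has defect at least $k$. Since $s_r\ge k$, the top items are kept.

Otherwise $j_r\le s_r/2$. If a top item were dropped, then it and the $s_r$ kept items would all have defect less than $s_r/2$. But every pair among these $s_r+1$ items contributes at least one to the sum of their defects. Their average defect is thus at least $s_r/2$, a contradiction.

Summing (16) over the $\ell$ rounds proves (9).

**Fixed reliabilities.** If all $v_j\ge c$, then $R^g(t_r)\ge ct_r\ge cM/(\ell H_2\Delta_{i_r}^2)$ always holds. Use this in place of the first condition in $\mathcal E_r$. Inequality (8) is valid for any fixed reliabilities, so (16) becomes $4n\exp(-cM/(16\ell H_2))$. This proves (10). ∎

## D Proof of Theorem 3

**Correctness.** Let $\mathcal G_\nu$ be the event that

$$
\Big|\sqrt{Y_i^g(t)}-\sqrt{u_iR^g(t)}\Big|<\sqrt{L_\nu}
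$$

for all $2n$ pairs $(i,g)$ and all depths $t$ of epoch $\nu$. There are at most $n$ depths, so (8) gives $\mathbb P(\mathcal G_\nu^c)\le4n^2e^{-L_\nu}=\delta/(2\nu^2)$. These probabilities sum to less than $\delta$.

On $\mathcal G_\nu$, item $i$ can dominate $i'$ only if $u_i>u_{i'}$. Suppose that all decisions so far in the epoch are correct, so that $S$ contains exactly $k'$ top items. A top item is then dominated by at most $k'-1$ items of $S$. A non-top item dominates at most $|S|-k'-1$ items of $S$. Hence the next decisions are also correct. It follows that a wrong set is returned with probability less than $\delta$. Almost sure termination follows from the cost bound below.

**Late epochs stop.** Put $D=64H_1^\pi/\alpha$, and let $\nu^*$ be the first $\nu$ with $2^\nu n\ge DL_\nu$. Since $L_{\nu+1}\le2L_\nu$, this inequality holds for all $\nu\ge\nu^*$. Fix such an epoch.

Let $x_i=\phi^{-1}\big(1/(H_1^\pi\Delta_i^2)\big)$, so that $\sum_ix_i=1$ by (5). Let $t(i)$ be the first depth that is at least $Mx_i$. It exists because the last depth exceeds $M$. The depths start at $40M/n$ and double, so $t(i)\le40M/n+2Mx_i$. Moreover,

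$$
\alpha M\phi\big(t(i)/M\big)\ge\frac{\alpha M}{H_1^\pi\Delta_i^2}\ge\frac{64L_\nu}{\Delta_i^2}.
$$

By (7), with probability at least $1-15ne^{-64L_\nu}\ge7/8$, we have $R^g(t(i))\ge64L_\nu/\Delta_i^2$ for all $i$ and $g$. Assume that this event and $\mathcal G_\nu$ both occur.

If exactly one of $i,i'$ is a top item, then $|\sqrt{u_i}-\sqrt{u_{i'}}|\ge\Delta_i/2$. At depth $t(i)$, the quantities $\sqrt{u_iR^g}$ and $\sqrt{u_{i'}R^g}$ therefore differ by at least $4\sqrt{L_\nu}$. So the larger item dominates the smaller. Consequently $i$ is decided at depth $t(i)$ at the latest.

The cumulative measurement cost requested at any depth is thus at most $4\sum_it(i)\le168M$. The cap is never exceeded, and the epoch returns an answer. Each epoch $\nu\ge\nu^*$ therefore stops with probability at least $7/8-\delta/2\ge3/4$, independently of earlier epochs.

**Expected cost.** Epoch $\nu$ costs at most $(27+168)\,2^\nu n$. The expected total is at most

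$$
195n\Big(2^{\nu^*+1}+\sum_{a\ge1}2^{\nu^*+a}4^{-a}\Big)=585\cdot2^{\nu^*}n .
$$

Since $H_1^\pi\ge n$, we have $\nu^*\ge2$. By minimality, $2^{\nu^*-1}n<DL_{\nu^*}\le DL_1\nu^*$. Hence $\nu^*=O(\log(DL_1))$, and

$$
L_{\nu^*}=L_1+2\log\nu^*=O(L_1+\log\log D).
$$

It follows that $2^{\nu^*}n=O\big(D(L_1+\log\log D)\big)$, which is the stated bound. ∎

## E Proof of Theorem 4

**Change of measure.** Let $\mathbf u$ and $\mathbf u'$ be instances with different top-$k$ sets. Let $\mathrm{err}$ and $\mathrm{err}'$ be the probabilities that the algorithm fails to return the correct set on each. With $R_i$ computed under $\mathbf u$, we claim that

$$
\mathrm{err}+\mathrm{err}'\ge\tfrac12\exp\Big(-\frac1\kappa\sum_iR_i(u_i-u_i')^2\Big). \tag{17}
$$

The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Hence $\mathrm{kl}(u_iv,u_i'v)\le v(u_i-u_i')^2/\kappa$ for all $v\in[0,1]$.

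Consider the joint law of the reliabilities, the random bits and the first $N$ queries and answers. The first two components have the same law under both instances. By the chain rule, the divergence between the two joint laws is at most $\kappa^{-1}\sum_iR_i(u_i-u_i')^2$.

The Bretagnolle–Huber inequality [17, Theorem 14.2] states that $P(F^c)+P'(F)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. Let $F$ be the event that the algorithm returns the top set of $\mathbf u$ within $N$ queries. Letting $N\to\infty$ gives (17).

**Part (a).** Let $T$ be the expected number of queries under $\mathbf u$, which we may assume to be finite. Fix $i$. Replace $u_i$ by $u_k$ if $i>k$, and by $u_{k+1}$ if $i\le k$. The resulting vector is a limit of instances in $[c,C]^n$ whose top set differs from that of $\mathbf u$. Applying (17) to these instances and passing to the limit gives

$$
R_i\ge\frac\lambda{\Delta_i^2},\qquad\text{where }\lambda=\kappa\log\frac1{4\delta}.
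$$

By Lemma 2, $\tau_i/T\ge\phi^{-1}\big(\lambda/(T\Delta_i^2)\big)$. The left-hand sides sum to $1$ over $i$. By (5), $T/\lambda\ge H_1^\pi$.

**Part (b).** Let $\mu=(c+C)/2$, and for $i>k$ let $d_i=\big(H\phi(1/(i\ell))\big)^{-1/2}$. The $d_i$ increase with $i$, and $d_n\le(C-c)/2$ because $H\ge4H_0$. Define

$$
u_1=\dots=u_{k-1}=C,\qquad u_k=\mu,\qquad u_i=\mu-d_i\quad(i>k).
$$

This instance has $H_2^\pi=H$. Since $n\ge2k$,

$$
\sum_{i=k+1}^n\frac1i\ge\frac12\lfloor\log_2(n/k)\rfloor\ge\frac\ell4 .
$$

As $\sum_i\tau_i\le T$, some $i>k$ has $\tau_i\le4T/(i\ell)$. For this $i$, Lemma 2 and (4) give $R_i\le4T\phi(1/(i\ell))$.

Obtain $\mathbf u'$ by raising $u_i$ to $\mu+d_i$. Its top set is $\{1,\dots,k-1,i\}$. Every item outside this set has gap at least $d_i$. Each item $j>i$ keeps its rank and has gap at least $d_j$. So for every $j>k$, the item of rank $j$ has gap at least $d_j$, and $\mathbf u'$ also satisfies $H_2^\pi\le H$.

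Finally, $R_i(2d_i)^2\le16T/H$. By (17), one of the two instances has the claimed error probability.

**Part (c).** For an unscreened algorithm, the decision to query worker $j$ in row $i$ is independent of $v_j$. Hence $R_i=\bar v\tau_i$, which is Lemma 2 with $\bar vx$ in place of $\phi(x)$. The proofs of (a) and (b) then apply unchanged. They also remain valid if the reliabilities of a batch, or their norm as in [2], are disclosed after its queries have been fixed. ∎

## F Entrywise Estimation When $\|\mathbf v\|$ Is Known

Theorem 1 of [2] concerns a fully observed $n\times m$ matrix with $m\le n$ and known $\|\mathbf v\|$. It gives $\mathbb P(|\hat u_i-u_i|>\epsilon)\le3n\exp(-C_1m\epsilon^2)$. Our algorithms do not need such a bound. We note, however, that a moment estimator in the spirit of [18] removes both the factor $n$ and the condition $m\le n$.

Fix $\mathbf v\in[c,1]^m$ and two rows $i\ne i'$. Put

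$$
\hat u_i=\frac1{\|\mathbf v\|}\sqrt{\frac{\big(\sum_jX_{ij}\big)\big(\sum_jX_{ij}X_{i'j}\big)}{\sum_jX_{i'j}}},
$$

with $\hat u_i=0$ if the denominator vanishes. The three sums have means $u_i\|\mathbf v\|_1$, $u_iu_{i'}\|\mathbf v\|^2$ and $u_{i'}\|\mathbf v\|_1$. Each of these is at least $c^4m$.

Let $0<\epsilon<1$ and $\eta=\epsilon/5$. By Lemma 1, the square root of each sum is within a factor $1\pm\eta$ of the square root of its mean, except with probability $2e^{-\eta^2c^4m}$. When this holds for all three sums,

$$
1-5\eta\le\frac{(1-\eta)^2}{1+\eta}\le\frac{\hat u_i}{u_i}\le\frac{(1+\eta)^2}{1-\eta}\le1+5\eta .
$$

Hence, for all $n\ge2$ and $m\ge1$,

$$
\mathbb P\big(|\hat u_i-u_i|>\epsilon\big)\le6\exp\big(-c^4m\epsilon^2/25\big).
$$
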